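# Minimax bias over all (c, γ)-neighborhoods at once: uniqueness of the median at light-tailed models and a multivariate substitute

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a symmetric unimodal location model, Ando and Kimura showed that the median has minimax bias over every (c, γ)-neighborhood. We ask when such an estimate exists and when it is unique.

For a positive, even and unimodal model density on the line, we find the exact tail condition under which every such estimate equals a median at every absolutely continuous distribution. The normal model satisfies it. A strictly unimodal model admits such an estimate only if it is symmetric. At the normal model in dimension $d\ge2$ there is none, because minimaxity for small γ forces breakdown before $\gamma=1/2$.

We then construct a multivariate median that uses neither the model nor $(c,\gamma)$. At every spherical unimodal model and over every neighborhood with $\gamma<1/2$, its bias is at most $\kappa_d$ times that of the univariate median. Here $\kappa_d<4/3$ for all $d$, and $\kappa_2=\kappa_3=2/\sqrt3$ is best possible. The best factor for $d\ge4$ is not determined.

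*AMS Subject classifications:* Primary 62F35; Secondary 62H12, 62C20, 52A35

*Keywords:* Special capacity, Minimax bias, Characterization of the median, Multivariate median, Halfspace depth, Breakdown point

## 1. Introduction

Huber (1964) proved that the median minimizes the maximum bias over the ε-contamination neighborhoods of a symmetric unimodal distribution. One estimate serves every ε, so the amount of contamination need not be known. Chen (1998) obtained the same conclusion for other neighborhoods. Ando and Kimura (2002) obtained it for the family

$$\mathcal P_F(c,\gamma)=\{G : G(B)\le cF(B)+\gamma\ \text{ for all Borel sets } B\},\tag{1.1}$$

where $(c,\gamma)$ ranges over $\Omega=\{0\le\gamma<1/2,\ c\ge1-\gamma\}$. The members with $c\le1$ are the neighborhoods of Rieder (1977). Those with $c>1$ also allow the model to be reweighted by a bounded factor.

These theorems leave two questions open. Is the median the only estimate with this property? Is there an estimate like it outside the symmetric univariate model? We shall see that the unbounded range of $c$ is what makes the first question answerable.

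Let $F_\theta$ be the translate of a model distribution $F_0$ by $\theta\in R^d$. An estimate is any map $T$ from distributions on $R^d$ to $R^d$. Put

$$B_T(c,\gamma)=\sup_\theta\ \sup_{G\in\mathcal P_{F_\theta}(c,\gamma)}|T(G)-\theta|,\qquad B^*(c,\gamma)=\inf_TB_T(c,\gamma),$$

where $|\cdot|$ is the Euclidean norm. We call $T$ *universally minimax* if $B_T=B^*$ on all of Ω.

In several dimensions, estimates are usually compared with a two-point lower bound. Minimum distance estimates come within a factor 2 of it (Donoho and Liu, 1988; He and Simpson, 1993). For a normal mean and a small known contamination, Diakonikolas et al. (2018) reached the factor $\sqrt2$ by combining directional medians with Jung's theorem. In dimension $d$ this method gives $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price (2024) showed that this factor cannot be avoided for the mean of a distribution known only to have bounded covariance.

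This paper has four aims.

1. To show that a universally minimax estimate must be the median at absolutely continuous distributions, when the model is symmetric, unimodal and light-tailed. The tail conditions are necessary and sufficient.
2. To show that no such estimate exists for a strictly unimodal model that is not symmetric.
3. To show that none exists for the normal model in any dimension $d\ge2$, and to find the exact conflict between minimaxity for large $c$ and breakdown.
4. To construct one estimate that is nearly minimax for all spherical unimodal models and all of Ω. Its factor over the two-point bound is optimal for $d=2,3$ and is smaller than Jung's for every $d\ge3$.

Section 2 determines when two neighborhoods meet. Section 3 treats aims 1 and 2, Section 4 treats aim 3, and Section 5 treats aim 4. Section 6 gives consequences and a table for the normal model. The remaining proofs are in Section 7. For $d\ge4$ we only locate the best factor between $2/\sqrt3$ and $4/3$, and we make no claim about computation.

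We use Helly's theorem in the following form: closed convex sets in $R^d$, at least one of them compact, have a common point if every $d+1$ or fewer of them do.

## 2. The neighborhoods and their intersections

For $(c,\gamma)\in\Omega$ let

$$q=q(c,\gamma)=\frac{1-2\gamma}{2c}\in\Big(0,\frac12\Big].$$

Two facts follow at once from (1.1). First,

$$G\in\mathcal P_F(c,\gamma),\quad G(B)\ge\tfrac12\quad\Longrightarrow\quad F(B)\ge q.\tag{2.1}$$

Secondly, if $G$ and $F$ have densities $g$ and $f$, then

$$g\le cf\text{ on }A,\quad G(A)\ge1-\gamma\quad\Longrightarrow\quad c\ge1-\gamma\ \text{ and }\ G\in\mathcal P_F(c,\gamma).\tag{2.2}$$

**Lemma 2.1** *Let $F_1,F_2$ have densities $f_1,f_2$, and let $(c_i,\gamma_i)\in\Omega$. Then $\mathcal P_{F_1}(c_1,\gamma_1)$ and $\mathcal P_{F_2}(c_2,\gamma_2)$ meet if and only if*

$$\int\min(c_1f_1,c_2f_2)\ge1-\gamma_1-\gamma_2.$$

**Proof.** For necessity, apply the first neighborhood's inequality to $\{c_1f_1\le c_2f_2\}$, apply the second's to the complement, and add.

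For sufficiency, take $0\le g_0\le\min(c_1f_1,c_2f_2)$ with mass $1-\gamma_1-\gamma_2$. Since $c_i\ge1-\gamma_i$, there are $0\le g_1\le c_1f_1-g_0$ with mass $\gamma_2$ and $0\le g_2\le c_2f_2-g_0$ with mass $\gamma_1$. The density $g_0+g_1+g_2$ belongs to both neighborhoods. □

The two-point argument of Huber (1964) and He and Simpson (1993) now gives the following.

**Corollary 2.1** *If $F_\theta$ has density $f_\theta$, then*

$$B^*(c,\gamma)\ge\tfrac12\sup\Big\{|\theta-\eta|:\int\min(f_\theta,f_\eta)\ge2q\Big\},$$

*with equality when $d=1$.*

**Proof.** The inequality follows from Lemma 2.1 and the triangle inequality. For $d=1$ and a finite right side, let $T(G)$ be the midpoint of the convex hull of $\{\theta:G\in\mathcal P_{F_\theta}(c,\gamma)\}$ whenever this set is nonempty. □

Call $F_0$ *spherical unimodal* if its density is a nonincreasing function of $|x|$. Let $\bar H(s)$ be the probability that one coordinate exceeds $s$. Then

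$$\int\min(f_\theta,f_\eta)=2\bar H(|\theta-\eta|/2),\tag{2.3}$$

and therefore

$$B^*(c,\gamma)\ge b(c,\gamma):=\bar H^{-1}(q).\tag{2.4}$$

When $d=1$, (2.1) shows that every median of every $G\in\mathcal P_{F_\theta}(c,\gamma)$ lies within $b(c,\gamma)$ of θ. Hence $B^*=b$ and the median is universally minimax. This is Theorem 3.1 of Ando and Kimura (2002).

## 3. The uniqueness of the median

In this section $d=1$ and $\bar F_0(x)=F_0((x,\infty))$. The interval of medians of $G$ is denoted by $\mathrm{Med}(G)$.

**Theorem 3.1** *Let $F_0$ have a positive, even and unimodal density $f_0$.*

(i) *Suppose that*

$$\sup_x\frac{\bar F_0(x)}{\bar F_0(x+1)}=\infty.\tag{3.1}$$

*Then every estimate $T$ and every absolutely continuous $G$ satisfy*

$$\mathrm{dist}\big(T(G),\mathrm{Med}(G)\big)\le\sup_\Omega\,(B_T-B^*).\tag{3.2}$$

*In particular, if $T$ is universally minimax, then $T(G)$ is a median of $G$.*

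(ii) *If (3.1) fails, some location equivariant universally minimax estimate is not a median at some absolutely continuous $G$.*

**Proof.** (i) Let η be the right side of (3.2), which we may assume finite. Let $m$ be the largest median of $G$, let $g$ be its density, and let $h=1/k$ for a positive integer $k$. For large $L$ and $M$, the set

$$A=\{y:-L\le y\le m+h,\ g(y)\le M\}\tag{3.3}$$

has mass $G(A)=1-\gamma>1/2$. Put $\delta=(1-2\gamma)/(2M)$.

Take $\theta\le-L$ and write $x=m+h-\theta$. On $A$ we have $f_\theta\ge f_0(x)$. By (2.2), $G\in\mathcal P_{F_\theta}(c,\gamma)$ with $c=M/f_0(x)$, and

$$q=\delta f_0(x)\ge\frac\delta h\big(\bar F_0(x)-\bar F_0(x+h)\big).$$

The ratio $\bar F_0(x)/\bar F_0(x+h)$ is unbounded, since otherwise a product of $k$ such ratios would contradict (3.1). It is bounded on each half-line $(-\infty,x_0]$. Hence it exceeds $1+h/\delta$ at arbitrarily large $x$.

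For such $x$ we have $q\ge\bar F_0(x+h)$, that is, $b(c,\gamma)\le x+h$. Thus

$$T(G)\le\theta+x+h+\eta=m+2h+\eta.$$

Let $h\to0$. The bound on the other side follows by reflection.

(ii) Suppose that $\bar F_0(x)\le C\bar F_0(x+1)$ for all $x$. Choose $0<w\le1$ with $2wC^3\le1$ and $F_0([-w,w])\le\bar F_0(3)$. We claim that

$$F_\theta([-w,w])\le\bar F_0(|\theta|+1)\qquad\text{for all }\theta.$$

For $|\theta|<2$ this follows from unimodality and the choice of $w$. For $|\theta|\ge2$ the left side is at most

$$2wf_0(|\theta|-1)\le2w\bar F_0(|\theta|-2)\le2wC^3\bar F_0(|\theta|+1).$$

Let $U$ be uniform on $[-w,w]$. By (2.1) and the claim, $U\in\mathcal P_{F_\theta}(c,\gamma)$ implies $|\theta|+1\le b(c,\gamma)$. We may therefore add 1 to the median at every translate of $U$ without increasing any maximum bias. □

No equivariance or continuity is assumed in (i). If $T$ is also weakly continuous at a distribution with a unique median, smoothing extends the conclusion to that distribution.

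Condition (3.1) holds for the normal model and fails for the logistic and Laplace models. Scale equivariance moves the dividing line from exponential to polynomial tails.

**Theorem 3.2** *Let $F_0$ have an even and unimodal density. The following are equivalent.*

(i) *Every location and scale equivariant universally minimax estimate is a median at every absolutely continuous $G$.*

(ii) $\inf\{\bar F_0(2x)/\bar F_0(x):x>0,\ \bar F_0(x)>0\}=0$.

Thus uniqueness in this class holds at the normal, logistic, Laplace and uniform models. It fails at every Student model.

**Remark 3.1** Both theorems need unbounded $c$. If $c\le c_0$, a sufficiently narrow uniform distribution belongs to none of the neighborhoods, and an estimate may take any value there.

Call a density *strictly unimodal* if it is unimodal and, on each side of its mode, strictly monotone wherever it is positive. Gamma and extreme value densities are examples.

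**Theorem 3.3** *A location model with a strictly unimodal density has a universally minimax estimate if and only if $F_0$ is symmetric about some point.*

## 4. The nonexistence of a universally minimax estimate in higher dimensions

In this section $F_0=N(0,I_d)$ and $\bar\Phi$ is the standard normal tail. We say that $T$ is *asymptotically minimax at γ* if $B_T(c,\gamma)-B^*(c,\gamma)\to0$ as $c\to\infty$. Note that $B^*$ is finite on Ω, since by (2.1) the coordinatewise median has bias at most $\sqrt d\,b$.

Let $D_\alpha(G)$ be the intersection of all closed halfspaces of $G$-mass greater than $1-\alpha$. Equivalently, $t\in D_\alpha(G)$ when every closed halfspace containing $t$ has mass at least α. This is the region of depth at least α in the sense of Tukey (1975). Its breakdown behavior was studied by Donoho and Gasko (1992). The next theorem shows that minimaxity forces an estimate into it.

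**Theorem 4.1** *Let $F_0=N(0,I_d)$, $d\ge2$ and $0<\gamma_0\le1/(d+1)$.*

(i) *If $T$ is asymptotically minimax at every $\gamma<\gamma_0$, then $T(G)\in D_{\gamma_0}(G)$ for every absolutely continuous $G$.*

(ii) *For such $T$, we have $B_T(c,\gamma)=\infty$ whenever $(c,\gamma)\in\Omega$, $\gamma>1-d\gamma_0$ and $c\ge c_d$. Here $c_d$ depends only on $d$.*

(iii) *There is a location equivariant $T$ that is asymptotically minimax at every $\gamma<\gamma_0$ and has finite bias at every $(c,\gamma)\in\Omega$ with $\gamma<1-d\gamma_0$.*

**Proof.** We begin with (iii). The set $D_{\gamma_0}(G)$ meets every closed ball of mass at least $d\gamma_0$. Indeed, among the ball and the defining halfspaces, any $d+1$ sets have complements of total mass less than 1, so Helly's theorem applies. This is the argument behind Rado's (1946) centerpoint theorem.

Let $T(G)$ be the point of $D_{\gamma_0}(G)$ nearest to the coordinatewise median. Suppose that $G\in\mathcal P_{F_\theta}(c,\gamma)$. If $\gamma<1-d\gamma_0$, some ball about θ, with radius depending only on $c,\gamma,\gamma_0$ and $d$, has $G$-mass at least $d\gamma_0$. Hence $B_T(c,\gamma)$ is finite.

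If $\gamma<\gamma_0$, apply (1.1) to the halfspace through $T(G)$ that faces away from θ. This gives $\gamma_0\le c\bar\Phi(|T(G)-\theta|)+\gamma$. Together with (2.4),

$$\bar\Phi^{-1}\Big(\frac{1/2-\gamma}c\Big)\le B^*(c,\gamma)\le B_T(c,\gamma)\le\bar\Phi^{-1}\Big(\frac{\gamma_0-\gamma}c\Big).$$

For fixed $\delta>0$ we have $\bar\Phi^{-1}(\delta/c)=\sqrt{2\log c}+o(1)$. This proves (iii), and also

$$B^*(c,\gamma)=\sqrt{2\log c}+o(1),\qquad\gamma<\gamma_0.\tag{4.1}$$

(i) Let $|u|=1$, and let the halfspace $\{u\cdot x\le m\}$ have mass greater than $1-\gamma_0$. Choose $\gamma<\gamma_0$ and a subset $A$ of this halfspace with $G(A)\ge1-\gamma$, on which $|x|\le L$ and the density of $G$ is at most $M$.

For $s>0$, $\theta=-su$ and $x\in A$ we have $|x-\theta|^2\le s^2+2sm+L^2$. By (2.2), $G\in\mathcal P_{F_\theta}(c,\gamma)$ with

$$c=M(2\pi)^{d/2}\exp\{(s^2+2sm+L^2)/2\}.$$

As $s\to\infty$, $\sqrt{2\log c}=s+m+o(1)$. The hypothesis and (4.1) give

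$$u\cdot T(G)+s\le|T(G)-\theta|\le s+m+o(1).$$

So $T(G)$ lies in the halfspace.

(ii) Put $\omega=1/(d-1)$ and fix a unit vector $e$. Take unit vectors $v_1,\dots,v_d$ orthogonal to $e$, with $v_i\cdot v_j=-\omega$ for $i\ne j$. Their sum is zero.

Let $U$ be uniform on the union of the $d$ balls of radius $\omega/8$ about the $v_j$. For $L\ge1$, let $U_L$ be uniform on the ball of the same radius about $Le$. There is $c_d$ with $U\le c_dF_0$. Therefore

$$G_L=(1-\gamma)U+\gamma U_L\in\mathcal P_{F_0}(c,\gamma)\qquad\text{for }c\ge c_d.$$

The affine function

$$\ell_j(x)=v_j\cdot x-\frac\omega L\,e\cdot x+\frac\omega2$$

equals $-\omega/2$ at $Le$ and at each $v_i$ with $i\ne j$. Its gradient has length at most $\sqrt2$, so it is negative on the balls about these points. Hence

$$G_L(\ell_j\le0)\ge1-\frac{1-\gamma}d>1-\gamma_0.$$

By (i), $\ell_j(T(G_L))\le0$ for every $j$. Summing over $j$ gives $e\cdot T(G_L)\ge L/2$, and $L$ is arbitrary. □

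**Corollary 4.1** *In the setting of Theorem 4.1, an estimate can be asymptotically minimax at every $\gamma<\gamma_0$ and have finite bias on all of Ω if and only if $\gamma_0\le1/(2d)$. In particular, the normal model has no universally minimax estimate when $d\ge2$.*

**Proof.** We have $1-d\gamma_0\ge1/2$ exactly when $\gamma_0\le1/(2d)$. A universally minimax estimate would have both properties with $\gamma_0=1/(d+1)>1/(2d)$. □

## 5. A multivariate median with nearly minimax bias

### 5.1 The construction

Directional medians compare candidate values of θ by means of halfspaces. To improve on Jung's factor, we also use majority votes among three halfspaces.

Put $\sigma=1/\sqrt3$. For a unit vector $u$, let $\mathcal C(u)$ consist of the following open cones.

- **Type I:** $\{x:u\cdot x>v\cdot x\}$, where $v\perp u$ and $|v|\le\sigma$.
- **Type II:** $\{x:u\cdot x>\mathrm{med}(v_1\cdot x,v_2\cdot x,v_3\cdot x)\}$. Here $v_1,v_2,v_3\perp u$ are the vertices of a nondegenerate triangle with the origin in its relative interior, every $|v_j|>\sigma$, and every side contains a point of norm at most σ.

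The first lemma says that, for a distribution centered on the ray through $u$, each of these cones is at least as likely as a halfspace whose normal makes an angle of 30° with $u$.

**Lemma 5.1** *Let $X$ have a spherical unimodal distribution, and let $C\in\mathcal C(u)$. Then*

$$P(X+ru\notin C)\le\bar H(\sqrt3\,r/2),\qquad r>0.$$

The second lemma is the reason for admitting Type II.

**Lemma 5.2** *Let $u_1,\dots,u_n$, $n\le4$, be unit vectors whose convex hull contains the origin. For every distribution $G$ and every $t\in R^d$, there are $i$ and $C\in\mathcal C(u_i)$ with $G(t+C)\le1/2$.*

For $t\ne\theta$, say that $t$ *rejects* θ if $G(t+C)\le1/2$ for some $C\in\mathcal C\big((\theta-t)/|\theta-t|\big)$. Define

$$r_G(\theta)=\sup\{|\theta-t|:t\text{ rejects }\theta\},$$

with the value 0 if no point rejects θ.

Every cone in $\mathcal C(u)$ contains the open circular cone of half-angle 60° about $u$. For Type II, this is because the median is the minimum of some two of the $v_j\cdot x$, and so is at most $p\cdot x$ for a point $p\perp u$ with $|p|\le\sigma$. Thus $t+C$ contains the open ball of radius $\sqrt3|\theta-t|/2$ about θ, and $r_G(\theta)$ is finite.

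Put $\Lambda_n=1$ for $n\le4$ and $\Lambda_n=\sqrt{4(n-1)/(3n)}$ for $n\ge4$.

**Lemma 5.3** *For every $G$, the compact convex set*

$$K(G)=\bigcap_{\theta\in R^d}\{t:|t-\theta|\le\Lambda_{d+1}\,r_G(\theta)\}$$

*is nonempty.*

Let $T_*(G)$ be the center of the smallest ball containing $K(G)$. This point belongs to $K(G)$. The estimate is defined for all distributions, including empirical ones. It is equivariant under translations, orthogonal maps and changes of scale. For $d=1$ it is the usual median.

### 5.2 The maximum bias

Let

$$\kappa_2=\frac2{\sqrt3},\qquad\kappa_d=\frac43\sqrt{\frac d{d+1}}\quad(d\ge3).$$

Then $\kappa_d=(2/\sqrt3)\Lambda_{d+1}$, and $\kappa_3=2/\sqrt3$.

**Theorem 5.1** *Let $d\ge2$. For every spherical unimodal $F_0$ and every $(c,\gamma)\in\Omega$,*

$$B_{T_*}(c,\gamma)\le\kappa_d\,b(c,\gamma)\le\kappa_d\,B^*(c,\gamma).$$

**Proof.** Let $G\in\mathcal P_{F_\theta}(c,\gamma)$, and let $t$ reject θ by means of $C$. The complement of $t+C$ has $G$-mass at least $1/2$. By (2.1) and Lemma 5.1,

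$$q\le\bar H(\sqrt3\,|\theta-t|/2).$$

Hence $r_G(\theta)\le(2/\sqrt3)\,b(c,\gamma)$. Now use $T_*(G)\in K(G)$ and (2.4). □

**Theorem 5.2** *Let $d\ge2$ and let $F_0$ be spherical unimodal. For every $q\in(0,1/2)$ there is $(c,\gamma)\in\Omega$ with $q(c,\gamma)=q$ and*

$$B^*(c,\gamma)\ge\frac2{\sqrt3}\,b(c,\gamma).$$

**Proof.** Let $b=\bar H^{-1}(q)$, and let $\theta_1,\theta_2,\theta_3$ form an equilateral triangle of side $2b$. Write $f_i=f_{\theta_i}$, $\ell=\mathrm{med}(f_1,f_2,f_3)$ and $m=\int\min_if_i$. We have

$$\ell=\sum_{i<j}\min(f_i,f_j)-2\min_if_i,\qquad(\ell-f_1)_+=\min(f_2,f_3)-\min_if_i.$$

By (2.3) and symmetry, $\int\ell=6q-2m>0$ and $\int(\ell-f_i)_+=2q-m\ge0$ for each $i$. Put

$$c=\frac1{6q-2m},\qquad\gamma=c\,(2q-m).$$

The density $c\ell$ belongs to all three neighborhoods $\mathcal P_{F_{\theta_i}}(c,\gamma)$. Taking $B=R^d$ in (1.1) gives $c\ge1-\gamma$, and direct calculation gives $1-2\gamma=2qc$. Every point is at distance at least $2b/\sqrt3$ from one of the vertices, which proves the theorem. □

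Remark 6.1 of Ando and Kimura (2002) introduces, for $0\le a<1/2$, the union of all $\mathcal P_F(c,\gamma)$ with $(c+2\gamma-1)/(2c)\le a$. This condition is $q\ge1/2-a$. The two theorems give the following.

**Corollary 5.1** *Let $d=2$ or $3$. For every spherical unimodal $F_0$ and every $0\le a<1/2$, the minimax bias over this union is $(2/\sqrt3)\bar H^{-1}(1/2-a)$. The single estimate $T_*$ attains it.*

**Remark 5.1** The bound also holds for samples. The proof of Theorem 5.1 uses (1.1) only for Boolean combinations of three halfspaces, and these form a class of VC dimension $O(d)$.

Let $G_n$ be the empirical distribution of $n$ independent observations from $G\in\mathcal P_{F_\theta}(c,\gamma)$. By the VC and bounded difference inequalities (Devroye and Lugosi, 2001, Chapters 2–4), with probability at least $1-\delta$ we have $|G_n-G|\le\eta$ on this class. Here $\eta=C_0\sqrt{(d+\log(1/\delta))/n}$ and $C_0$ is an absolute constant. On that event, provided $\gamma+\eta<1/2$,

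$$|T_*(G_n)-\theta|\le\kappa_d\,b(c,\gamma+\eta).$$

**Remark 5.2** Two ingredients have geometric precedents. In a planar voting problem, Aronov et al. (2020) used halving lines at 60° and the equilateral triangle to obtain the constant $\sqrt3/2$. The passage from four balls to $d+1$ in Lemma 5.3 is an argument of Jung type; see Henk (1992), and Milentijević and Schmid (2026) for a dimension-free version with unequal radii. The new step is Lemmas 5.1 and 5.2, which handle four parameter values with no loss in probability.

## 6. The normal distribution model case

For $F_0=N(0,I_d)$ we have $b(c,\gamma)=\bar\Phi^{-1}((1-2\gamma)/(2c))$.

When $d=1$, inequality (3.2) measures the cost of leaving the median. A scale equivariant estimate that fails to be a median at one absolutely continuous distribution has $\sup_\Omega(B_T-B^*)=\infty$, as one sees by dilating that distribution.

For Huber's M-estimate with fixed scale and clipping constant $k$, this supremum equals $k$. Indeed, the estimate always lies within $k$ of a median. The distance $k$ is approached when mass slightly above $1/2$ lies near the origin and the rest lies far to the right.

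Table 6.1 lists the constants for $d\ge2$. Its last row is the largest $\gamma_0$ allowed by Corollary 4.1.

**Table 6.1** Factors over $b(c,\gamma)$ and the threshold $1/(2d)$

| $d$ | 2 | 3 | 4 | 5 | 10 | ∞ |
|---|---|---|---|---|---|---|
| Lower bound (Theorem 5.2) | 1.155 | 1.155 | 1.155 | 1.155 | 1.155 | 1.155 |
| $\kappa_d$ (Theorem 5.1) | 1.155 | 1.155 | 1.193 | 1.217 | 1.271 | 1.333 |
| Jung's factor | 1.155 | 1.225 | 1.265 | 1.291 | 1.348 | 1.414 |
| $1/(2d)$ | 0.250 | 0.167 | 0.125 | 0.100 | 0.050 | 0 |

## 7. Proofs

**Proof of Theorem 3.2.** Let $F_{\theta,s}$ be the law of $\theta+sX$, where $X\sim F_0$ and $s>0$. An equivariant $T$ is universally minimax exactly when

$$G\in\mathcal P_{F_{\theta,s}}(c,\gamma)\quad\Longrightarrow\quad|T(G)-\theta|\le s\,b(c,\gamma).\tag{7.1}$$

Assume (ii). Take $m,h,A,\gamma,\delta$ as in (3.3). Put $\theta=-L$, $D=m+h+L$ and $\varepsilon=2^{1/j}-1$, where $j$ is a positive integer.

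For $x>0$ with $\bar F_0(x)>0$, let $s=D/x$. The density of $F_{\theta,s}$ is at least $xf_0(x)/D$ on $A$. By (2.2), $G$ lies in a neighborhood of $F_{\theta,s}$ with

$$q=\frac{\delta xf_0(x)}D\ge\frac\delta{D\varepsilon}\big(\bar F_0(x)-\bar F_0((1+\varepsilon)x)\big).$$

The ratio $\bar F_0((1+\varepsilon)x)/\bar F_0(x)$ has infimum zero, since otherwise $j$ iterations would contradict (ii). So we can choose $x$ with $q\ge\bar F_0((1+\varepsilon)x)$. Then (7.1) gives $T(G)\le\theta+(1+\varepsilon)D$. Letting $j\to\infty$ and then $h\to0$ gives $T(G)\le m$. Reflection completes the proof of (i).

Now suppose that $\bar F_0(x)\le C\bar F_0(2x)$ for all $x>0$. Put $w=1/(32C^4)$. Let $G$ be uniform on the three intervals of half-width $w$ about $-1,0,1$. Its median is 0.

For any θ, at least two of the three centers are at a distance $D\ge1/2$ from θ, and then $|1/2-\theta|\le4D$. Since $yf_0(y)\le2\bar F_0(y/2)$ for $y>0$, the interval about such a center has $F_{\theta,s}$-mass at most

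$$\frac{2w}sf_0\Big(\frac D{2s}\Big)\le\frac{8w}D\bar F_0\Big(\frac D{4s}\Big)\le16wC^4\bar F_0\Big(\frac{4D}s\Big)\le\frac12\bar F_0\Big(\frac{|1/2-\theta|}s\Big).$$

The two intervals have $G$-mass $2/3$. By (2.1), the value $T(G)=1/2$ satisfies (7.1). Extend this value equivariantly to the translates and positive rescalings of $G$, and use the median elsewhere. Thus (i) fails. □

**Proof of Theorem 3.3.** Sufficiency was shown in Section 2. For necessity, place the mode at 0 and let $T$ be universally minimax.

For $\Delta>0$, the function $f_0-f_\Delta$ is nonnegative on $(-\infty,0)$, nonincreasing on $(0,\Delta)$, and nonpositive on $(\Delta,\infty)$. Choose $x_\Delta\in[0,\Delta]$ such that it is nonnegative to the left of $x_\Delta$ and nonpositive to the right. By strict unimodality, $\{f_0=f_\Delta>0\}$ is a null set. Put

$$\alpha=F_0((x_\Delta,\infty)),\qquad\beta=F_0((-\infty,x_\Delta-\Delta)).$$

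Then $O(\Delta):=\int\min(f_0,f_\Delta)=\alpha+\beta$. Replacing $x_\Delta$ by another point cannot decrease $\alpha+\beta$. Hence $1-O(\Delta)$ is the largest mass of an interval of length Δ. In particular, $O$ decreases continuously from 1 to 0, strictly while it is positive.

Fix $q\in(0,1/2)$ and choose Δ with $O(\Delta)=2q$. By Corollary 2.1, $B^*(c,\gamma)=\Delta/2$ whenever $q(c,\gamma)=q$. By dominated convergence, the function

$$\varepsilon\longmapsto\int\min\big((1+\varepsilon)f_0,(1-\varepsilon)f_\Delta\big)$$

has derivative $\alpha-\beta$ at zero. Suppose that $\alpha\ne\beta$. Then this integral exceeds $2q$ for all small ε of the appropriate sign. For each such ε it still does so when Δ is replaced by some $\Delta'>\Delta$.

Put $c_\pm=1\pm\varepsilon$ and $\gamma_\pm=1/2-qc_\pm$. For small ε these pairs belong to Ω, and

$$q(c_\pm,\gamma_\pm)=q,\qquad1-\gamma_+-\gamma_-=2q.$$

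By Lemma 2.1, $\mathcal P_{F_0}(c_+,\gamma_+)$ and $\mathcal P_{F_{\Delta'}}(c_-,\gamma_-)$ have a common member. At that member $T$ is within $\Delta/2$ of both 0 and $\Delta'$, which is impossible. Hence $\alpha=\beta=q$.

Let $Q$ be the quantile function of $F_0$, which is locally Lipschitz on $(0,1)$. We have shown that $[Q(q),Q(1-q)]$ is a shortest interval of mass $1-2q$. So $u\mapsto Q(1-q+u)-Q(q+u)$ has a minimum at zero, and $Q'(1-q)=Q'(q)$ for almost every $q$. Therefore $Q(q)+Q(1-q)$ is constant, and $F_0$ is symmetric. □

**Proof of Lemma 5.1.** For Type I the probability equals $\bar H(r/\sqrt{1+|v|^2})$, and $1+\sigma^2=4/3$.

For Type II, let $e_\phi$ be the unit vector at angle φ in the plane of the triangle, and put $h(\phi)=\mathrm{med}_j(v_j\cdot e_\phi)$. We first show that, for uniform φ,

$$|h(\phi)|\ \text{ is stochastically no larger than }\ \sigma|\cos\phi|.\tag{7.2}$$

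We have $h(\phi+\pi)=-h(\phi)$ and $h\le\sigma$. It is therefore enough to bound the measure of $\{h>y\}$ for $y=\sigma\sin(\tau\pi/2)$, where $0<\tau<1$.

Let $p$ be the point of the side $[v_j,v_k]$ nearest to the origin. Since $0<|p|\le\sigma<\min(|v_j|,|v_k|)$, it is the foot of the perpendicular and lies inside the side. Let $\alpha_{jk}\in(0,\pi/2)$ be the angle at $v_j$ between this side and the segment to the origin. Then $|v_j|\sin\alpha_{jk}=|p|$, and the six angles $\alpha_{jk}$ add up to π.

Since $x\cot x$ decreases on $(0,\pi/2]$, the ratio $\sin(\tau\alpha)/\sin\alpha$ increases there. Hence

$$\frac y{|v_j|}\ge\sin(\tau\pi/2)\sin\alpha_{jk}\ge\sin(\tau\alpha_{jk}).\tag{7.3}$$

Suppose that $v_j\cdot e_\phi>y$ and $v_k\cdot e_\phi>y$. Then $p\cdot e_\phi>0$, so $e_\phi$ makes an angle $\psi\in(-\pi/2,\pi/2)$ with $p$, measured toward $v_k$. We have

$$v_j\cdot e_\phi=|v_j|\sin(\alpha_{jk}-\psi),\qquad v_k\cdot e_\phi=|v_k|\sin(\alpha_{kj}+\psi).$$

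By (7.3),

$$-(1-\tau)\alpha_{kj}<\psi<(1-\tau)\alpha_{jk}.$$

Adding over the three sides, $\{h>y\}$ has angular measure at most $(1-\tau)\pi$. This is exactly the measure of $\{\sigma\cos\phi>y\}$, and (7.2) follows.

Now write $X=Yu+Se_\phi+Z$, where $S\ge0$ and $Z$ is orthogonal to $u$ and to the plane of the triangle. The angle φ is uniform and independent of $(Y,S,Z)$. Given $(S,Z)$, the variable $Y$ has an even unimodal density. Therefore

$$\Psi(a)=\tfrac12P(Y\le-r+a\mid S,Z)+\tfrac12P(Y\le-r-a\mid S,Z)$$

is nondecreasing in $a\ge0$, because $|-r+a|\le|-r-a|$. By (7.2),

$$P(X+ru\notin C)=E\,\Psi(S|h(\phi)|)\le E\,\Psi(\sigma S|\cos\phi|)=P(Y+r\le\sigma S\cos\phi).$$

The last probability is $\bar H(r/\sqrt{1+\sigma^2})=\bar H(\sqrt3\,r/2)$. □

**Proof of Lemma 5.2.** For $u_i\ne u_j$ put

$$\rho_{ij}=u_i\cdot u_j,\qquad v_{ij}=\frac{u_j-\rho_{ij}u_i}{1-\rho_{ij}}.$$

Then $v_{ij}\perp u_i$, and

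$$u_i-u_j=(1-\rho_{ij})(u_i-v_{ij}),\qquad|v_{ij}|^2=\frac{1+\rho_{ij}}{1-\rho_{ij}}.\tag{7.4}$$

Suppose first that some $\rho_{ij}\le-1/2$. The halfspaces $\{u_i\cdot x>u_j\cdot x\}$ and $\{u_j\cdot x>u_i\cdot x\}$ are of Type I for $u_i$ and $u_j$ respectively. They are disjoint, so one of their translates by $t$ has mass at most $1/2$.

Suppose now that every $\rho_{ij}>-1/2$. In any convex representation $\sum w_ju_j=0$,

$$0=u_i\cdot\sum_jw_ju_j>w_i-\tfrac12(1-w_i),$$

so every $w_i<1/3$. Thus every such representation has four positive weights. By Carathéodory's theorem, $n=4$ and the $u_i$ are affinely independent. Define

$$C_i=\{x:u_i\cdot x>u_j\cdot x\text{ for at least two }j\}.$$

No point belongs to three of these sets. Hence $G(t+C_i)\le1/2$ for some $i$. By (7.4), $C_i=\{u_i\cdot x>\mathrm{med}_{j\ne i}(v_{ij}\cdot x)\}$. It remains to check the conditions of Type II.

By (7.4), $|v_{ij}|>\sigma$. The three vectors $v_{ij}$ span a plane, and

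$$\sum_{j\ne i}w_j(1-\rho_{ij})v_{ij}=0$$

with positive coefficients. So they form a nondegenerate triangle with the origin in its relative interior.

Suppose that a side $[v_{ij},v_{ik}]$ contains no point of norm at most σ. Then some unit vector $e\perp u_i$ has $v_{ij}\cdot e>\sigma$ and $v_{ik}\cdot e>\sigma$. The unit vector $x=\frac12u_i+\frac{\sqrt3}2e$ satisfies $u_i\cdot x=1/2$ and

$$u_j\cdot x=\frac{\rho_{ij}}2+\frac{\sqrt3}2(1-\rho_{ij})\,v_{ij}\cdot e>\frac12.$$

Likewise $u_k\cdot x>1/2$. Let $l$ be the fourth index. The vector $x+u_l$ has positive inner product with $u_i,u_j,u_k$, and nonnegative inner product with $u_l$. This contradicts $\sum w_ju_j=0$. □

**Proof of Lemma 5.3.** Take $\theta_1,\dots,\theta_n$ and numbers $r_i>r_G(\theta_i)$. We prove by induction on $n$ that

$$\lambda:=\min_t\max_i\frac{|t-\theta_i|}{r_i}\le\Lambda_n.\tag{7.5}$$

Let $t$ attain the minimum, and assume $\lambda>0$. Call $i$ *active* if $|t-\theta_i|=\lambda r_i$, and for active $i$ put $u_i=(\theta_i-t)/|\theta_i-t|$. There is a convex combination $\sum w_iu_i=0$ of these vectors, since otherwise a small move of $t$ would decrease all active distances. Put $w_i=0$ for inactive $i$.

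If $n\le4$, Lemma 5.2 shows that $t$ rejects some active $\theta_i$. Then $\lambda r_i\le r_G(\theta_i)$, and (7.5) holds.

Let $n\ge5$. We may assume $\lambda>\Lambda_{n-1}$. Choose $k$ with $w_k\le1/n$. By induction there is $z$ with $|z-\theta_i|\le\Lambda_{n-1}r_i$ for all $i\ne k$. For active $i\ne k$ this reads

$$|z-\theta_i|\le\frac{\Lambda_{n-1}}\lambda\,|t-\theta_i|.$$

So $z\ne t$, and $e=(z-t)/|z-t|$ satisfies

$$u_i\cdot e\ge\tau:=\sqrt{1-\Lambda_{n-1}^2/\lambda^2}.$$

It follows that $0=\sum w_i\,u_i\cdot e\ge(1-w_k)\tau-w_k$, whence $\tau\le1/(n-1)$. Therefore

$$\lambda^2\le\Lambda_{n-1}^2\,\frac{(n-1)^2}{n(n-2)}=\Lambda_n^2,$$

which proves (7.5).

Take $n=d+1$ and let $r_i\downarrow r_G(\theta_i)$. By compactness, any $d+1$ of the balls defining $K(G)$ have a common point. Helly's theorem completes the proof. □
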